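# Sharp interpolation rates for Particle-mGRAD in state-space models with dependent dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corenflos and Finke (2024) showed that Particle-mGRAD approaches (a) conditional sequential Monte Carlo (CSMC) as the prior variance $\lambda$ vanishes and (b) Particle-MALA as $\lambda$ diverges. Their total-variation rates are $\lambda^{(1-\varepsilon)/4}$ and $\lambda^{-(1-\varepsilon)/4}$, and they require the model to factorise over time. We remove the factorisation assumption, improve the rates to $\lambda^{1/2}$ and $\lambda^{-1}$, and prove that both exponents are optimal. For state-space models with smooth likelihoods, we also give non-asymptotic bounds which are explicit in the time horizon $T$ and the dimension $D$, and uniform in the number of particles $N$. The results extend to Particle-aGRAD. For that algorithm we show that the rate in (a) depends on the Hölder regularity of the log-likelihood gradient.

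## 1 Introduction

### 1.1 Feynman–Kac models with Gaussian dynamics

Let $\mathcal X=\mathbb R^D$. We study Markov kernels on $\mathcal X^T$ which target the distribution $\pi_T$, where
$$
\pi_t(x_{1:t})\propto\prod_{s=1}^tQ_s(x_{s-1:s}),\qquad Q_t(x_{t-1:t})=M_t(x_t|x_{t-1})\,G_t(x_{t-1:t}).
$$
The potentials $G_t$ are positive and differentiable. The prior dynamics are
$$
M_t(x_t|x_{t-1})=\mathrm N(x_t;m_t(x_{t-1}),C_t),
$$
with $C_t$ positive definite. Arguments with time index $0$ are dropped. We write $M_{1:T}$ and $G_{1:T}$ for the products over time. The model *factorises* if neither $m_t$ nor $G_t$ depends on $x_{t-1}$.

### 1.2 Comparing the samplers

**The samplers.** CSMC (Andrieu et al., 2010; Whiteley, 2010) draws particles from the prior dynamics. Particle-MALA draws them near the current path. Particle-mGRAD uses both sources of information, following the mGRAD algorithm of Titsias and Papaspiliopoulos (2018). The last two particle methods, and their auxiliary-variable versions Particle-aMALA and Particle-aGRAD, are due to Corenflos and Finke (2024).

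**Existing interpolation results.** Propositions 8 and 9 of Corenflos and Finke (2024) give the rates quoted in the abstract, for both versions, on sets whose $\pi_T$-probability tends to one. They fix $D$, $T$ and $N$. They assume a factorising model, bounded potentials, gradients of at most linear growth and, for large $\lambda$, potentials with a finite second moment. Factorisation reduces the problem to $T=1$, so resampling and backward sampling play no part in the proof. The authors anticipate that this assumption can be weakened. We know of no later improvement of their result.

**Related analyses.** Karjalainen et al. (2023) couple two CSMC updates which use the same kernel but different reference paths. Here the reference path is shared and the kernels differ. Del Moral and Gerber (2026) study perturbations of Feynman–Kac flows, and Glatt-Holtz et al. (2026) study multi-proposal kernels as $N\to\infty$. These works address different questions from ours.

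### 1.3 Contributions

- **Dependent dynamics.** Section 3 proves the rates $\lambda^{1/2}$ and $\lambda^{-1}$ for nonlinear $m_t$ and for potentials which depend on both states. For diffuse priors it also covers some non-integrable likelihoods.
- **Uniformity in $N$.** Section 4 gives explicit bounds which stay bounded as $N\to\infty$. A direct comparison of the two particle systems cannot give this, because $N$ slightly perturbed particles become easy to distinguish when $N$ is large.
- **Optimality.** Section 5 gives lower bounds. It also shows that the earlier statement for Particle-aGRAD needs a regularity hypothesis.

Table 1 compares the results. The proofs are in the appendices.

*Table 1: Order of the distance from Particle-mGRAD. In the last two rows the step size is fixed. The first entry of the third row is for contracting dynamics and gradients of norm $\mathrm O(\sqrt D)$; the second is for fixed $D$.*

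| Setting | To CSMC | To Particle-MALA |
|---|---|---|
| Factorising model, fixed $N$ (Corenflos and Finke) | $\lambda^{(1-\varepsilon)/4}$ | $\lambda^{-(1-\varepsilon)/4}$ |
| General model, fixed $N$ | $\lambda^{1/2}$ | $\lambda^{-1}$ |
| State-space model, every $N$ | $\sqrt{(N\wedge T)\,TD\lambda}$ | $\sqrt T/\lambda$ |
| Lower bound, fixed $N$ | $1\wedge\sqrt{TD\lambda}$ | $1\wedge(\sqrt T/\lambda)$ |

## 2 Existing methodology

### 2.1 Algorithms

Write $[N]=\{1,\dots,N\}$ and $[N]_0=[N]\cup\{0\}$. Fix step sizes $\delta_t=2h_t>0$ and a switch $\kappa\in\{0,1\}$ for the use of gradients. Put
$$
\ell_t=\log G_t,\qquad g_t=\kappa\nabla_{x_t}\ell_t,\qquad A_t=(C_t+h_tI)^{-1}C_t .
$$
Each sampler is specified by a drift $\phi_t$ and a proposal $M'_t$.

| Type | $\phi_t$ | $M'_t(\,\cdot\mid x_{t-1};u)$ |
|---|---|---|
| CSMC | $0$ | $M_t(\,\cdot\mid x_{t-1})$ |
| MALA | $\kappa\nabla_{x_t}\log Q_t$ | $\mathrm N(u,h_tI)$ |
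| GRAD | $g_t$ | $\mathrm N\big((I-A_t)m_t(x_{t-1})+A_tu,\ h_tA_t\big)$ |

By symmetry we may keep the reference path in position $0$. Let $x^{(n)}_{t-1:t}=(x_{t-1}^{a_{t-1}^n},x_t^n)$.

**Algorithm 1.** Given $x=x_{1:T}$, set $x_t^0=x_t$ and $a_{t-1}^0=0$ for all $t$.

1. For $t=1,\dots,T$:
   - if $t>1$, draw the ancestors $a_{t-1}^1,\dots,a_{t-1}^N$ independently from $W_{t-1}$;
   - draw $u_t\sim\mathrm N(x_t+h_t\phi_t(x_{t-1:t}),h_tI)$, and then $x_t^n\sim M'_t(\cdot|x_{t-1}^{a_{t-1}^n};u_t)$ independently for $n\in[N]$;
   - for $n\in[N]_0$, define
   $$
   w_t^n(u)=Q_t(x^{(n)}_{t-1:t})\,\mathrm N\big(u;x_t^n+h_t\phi_t(x^{(n)}_{t-1:t}),h_tI\big)\prod_{j\in[N]_0\setminus\{n\}}M_t'(x_t^j|x_{t-1}^{a_{t-1}^j};u);
   $$
   - take $w_t^n=w_t^n(u_t)$ (*auxiliary* version) or $w_t^n=\int w_t^n(u)\,\mathrm du$ (*marginal* version), and normalise to obtain $W_t$.
2. (Forced move.) Set $l_T=i\in[N]$ with probability $W_T^i/(1-\min\{W_T^0,W_T^i\})$. With the remaining probability set $l_T=0$.
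3. (Backward sampling.) For $t=T-1,\dots,1$, let $\tilde x_{t+1}=x_{t+1}^{l_{t+1}}$ and draw $l_t=i$ with probability proportional to $W_t^iQ_{t+1}(x_t^i,\tilde x_{t+1})$. In the auxiliary version, multiply this weight by $\mathrm N(u_{t+1};\tilde x_{t+1}+h_{t+1}\phi_{t+1}(x_t^i,\tilde x_{t+1}),h_{t+1}I)$.
4. Return $(x_1^{l_1},\dots,x_T^{l_T})$.

The marginal versions are CSMC, Particle-MALA and Particle-mGRAD. The auxiliary versions of the last two are Particle-aMALA and Particle-aGRAD.

### 2.2 Distances between the kernels

Let $\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|$. Dropping the prefix "Particle", define
$$
\begin{aligned}
\mathcal I_{\mathrm m}(x)&=\|P_{\mathrm{mGRAD}}(\cdot|x)-P_{\mathrm{CSMC}}(\cdot|x)\|,&
\mathcal J_{\mathrm m}(x)&=\|P_{\mathrm{mGRAD}}(\cdot|x)-P_{\mathrm{MALA}}(\cdot|x)\|,\\
\mathcal I_{\mathrm a}(x)&=\|P_{\mathrm{aGRAD}}(\cdot|x)-P_{\mathrm{CSMC}}(\cdot|x)\|,&
\mathcal J_{\mathrm a}(x)&=\|P_{\mathrm{aGRAD}}(\cdot|x)-P_{\mathrm{aMALA}}(\cdot|x)\|.
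\end{aligned}
$$
A statement about $\mathcal I$ or $\mathcal J$ without a subscript applies to both versions.

## 3 Interpolation without factorisation

We use the following assumptions, for all $t$.

- **B1.** The map $m_t$ is $\rho$-Lipschitz.
- **B2.** There is $c_G<\infty$ such that $|g_t(v)|\le c_G\exp(c_G|v|)$ for all $v$.

Let $z_1=m_1$ and $z_t=m_t(z_{t-1})$ be the noise-free path. In this section only the covariances vary. Constants may depend on everything else, including $D$, $T$ and $N$.

**Proposition 1 (informative dynamics).** *Assume B1, B2 and that the potentials are bounded. For every $\varepsilon>0$ there is $c<\infty$ such that the following hold whenever $C_t\preceq\lambda I$ for all $t$.*

1. *$\pi_T(\mathcal I_{\mathrm m}>c\lambda^{1/2})\le\varepsilon$.*
2. *If each $g_t$ is $\alpha$-Hölder near $z_{t-1:t}$, with $\alpha\in(0,1]$, then $\pi_T(\mathcal I_{\mathrm a}>c\lambda^{\alpha/2})\le\varepsilon$.*

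**Proposition 2 (diffuse dynamics).** *Assume B1, B2 and one of the following:*

- *(a) $G_{1:T}$ is Lebesgue integrable;*
- *(b) $\kappa=1$ and each $\ell_t$ is Lipschitz.*

*For every $\varepsilon>0$ there is $c<\infty$ such that $\pi_T(\mathcal J>c/\lambda)\le\varepsilon$ whenever $C_t\succeq\lambda I$ for all $t$.*

Replacing $c$ by any diverging sequence gives sets whose probability tends to one, which is the form used by Corenflos and Finke (2024). Their hypotheses imply those of Propositions 1(1) and 2(a), respectively.

**Example 1.** The stochastic volatility model in their experiments has autoregressive dynamics and $\ell_t(x_t)=-\frac12\sum_j(x_{t,j}+y_{t,j}^2\mathrm e^{-x_{t,j}})$ up to a constant. It violates their factorisation and linear-growth assumptions. If no observation $y_{t,j}$ is zero, Proposition 1 (with $\alpha=1$) and Proposition 2(a) apply. Proposition 2(b) covers logistic likelihoods, which are not integrable.

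## 4 Bounds which are uniform in the number of particles

We now specialise to state-space models.

- **B3.** The potential $G_t$ depends only on $x_t$, the gradient $\nabla\ell_t$ is $L$-Lipschitz, and $\delta_t=\delta$.

We do not assume bounded potentials, log-concavity or any mixing condition.

### 4.1 Informative dynamics

Let $\Gamma=\max_t|\nabla\ell_t(z_t)|$ and $\tau=1+\rho+\dots+\rho^{T-1}$.

**Proposition 3.** *Assume B1, B3 and $C_t\preceq\lambda I$ for all $t$. There is a universal constant $c$ such that, for all $D,T,N\ge1$,*
$$
\int\mathcal I\,\mathrm d\pi_T\le c\,\tau\sqrt{(N\wedge T)\,T\lambda}\,\Big(\Gamma+(1+\delta L)\sqrt{D/\delta}\Big).
$$

The proof compares both kernels with a sampler that has equal weights. The Hellinger distance between the full particle systems is bounded by a multiple of $\sqrt N$. We use it only on the event that the output meets the reference path, which has probability at most $T/N$ under equal weights. The two powers of $N$ then cancel. Off this event, the output law satisfies a recursion which involves one particle at a time.

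### 4.2 Diffuse dynamics

**Proposition 4.** *Assume B1, B3, $\delta L\le1/500$ and $C_t\succeq\lambda I$ for all $t$. There is $c$, depending only on $\rho$, such that for all $D,T,N\ge1$ and every $x\in\mathcal X^T$,*
$$
\mathcal J(x)\le\frac c\lambda\bigg[\sum_{t=1}^T\Big(\delta D+\delta^2|\nabla\ell_t(x_t)|^2+|x_t-m_t(x_{t-1})|^2\Big)^2\bigg]^{1/2}.
$$
*Without the restriction on $\delta L$, the bound holds with $D+\log(N+1)$ in place of $D$ and with $c$ depending also on $\delta L$.*

The proof first draws the output of the flat-prior sampler and then builds a particle system around it. The likelihood ratio of the true system with respect to this one has a single factor for each time step. Each factor before the last has mean one, which yields $\sqrt T$ rather than $T$.

## 5 Lower bounds

The examples in this section have $\kappa=1$, $\delta_t=2$, $m_t\equiv0$ and $C_t=\lambda I$.

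**Proposition 5 (optimality).** *For every $N\ge1$ there is $c_N>0$ such that the following hold for all $T\ge2$.*

1. *For every $D$ there are potentials satisfying B3 with $L=1$ and $\Gamma=\sqrt D$ such that, whenever $\lambda D\le c_N$,*
$$\pi_T\big(\mathcal I\ge c_N\min\{1,\sqrt{TD\lambda}\}\big)\ge c_N .$$
2. *For $D=1$ there are Gaussian potentials with $\delta L\le1/500$ such that, whenever $\lambda\ge1/c_N$,*
$$\pi_T\big(\mathcal J\ge c_N\min\{1,\sqrt T/\lambda\}\big)\ge c_N .$$

Both examples satisfy all the assumptions of Corenflos and Finke (2024). Hence the exponents $1/2$ and $1$ are optimal even in their setting. For fixed $N$, Proposition 3 has the right joint order in $(\lambda,T,D)$ over contracting models, and Proposition 4 has the right joint order in $(\lambda,T)$.

**Proposition 6 (Particle-aGRAD needs regularity).** *Let $D=T=N=1$ and $\alpha\in(0,1)$. Let $\ell_1'$ be continuous and compactly supported, with $\ell_1'(x)=|x|^\alpha$ on $[-1,1]$. There is $c>0$ such that $\pi_1(\mathcal I_{\mathrm a}\ge c\lambda^{\alpha/2})\ge1/2$ for all small $\lambda$.*

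Thus the exponent in Proposition 1(2) is optimal. The case $\alpha<1/2$ shows that Part 2 of Proposition 8 in Corenflos and Finke (2024) requires some regularity of the gradient in addition to its stated hypotheses. By Proposition 1(1), integrating out the auxiliary variables removes this requirement.

## 6 Conclusion

### 6.1 Summary

The interpolation property of Particle-mGRAD holds for dependent dynamics, with optimal rates $\lambda^{1/2}$ and $\lambda^{-1}$. Under the conditions of Section 4, these rates hold uniformly in the number of particles.

### 6.2 Limitations and extensions

We do not know whether the factor $\sqrt{N\wedge T}$ in Proposition 3 is necessary, or whether the dependence on $D$ in Proposition 4 is optimal. Our lower bounds do not track $N$. For potentials which depend on both states, we treat only fixed $N$. Twisted and smoothing-gradient variants, and resampling schemes other than multinomial, remain to be analysed.

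## A Preliminaries

The algorithms commute with the rescaling $x_t\mapsto x_t/\sqrt{h_t}$, so **we take $h_t=1$ in all proofs**. Under B3 this replaces $(\lambda,\Gamma,L)$ by $(\lambda/h,\sqrt h\,\Gamma,hL)$ and leaves $\rho$ unchanged.

The value of $c$ may change between occurrences. We write $|v|_B^2=v^{\mathsf T}Bv$. A bar denotes an average over $n\in[N]_0$. We use the $L^p$ norms $\|\cdot\|_p$ and the norm
$$\|X\|_\psi=\inf\{s>0:\mathbb E\,\mathrm e^{|X|/s}\le2\}.$$

### A.1 Particle weights

Fix $t$ and drop it from the notation. Let $m^n$, $\ell^n$, $g^n$ and $\phi^n$ be the values of $m_t$, $\ell_t$, $g_t$ and $\phi_t$ along $x^{(n)}_{t-1:t}$. Put
$$
d^n=x^n-x^0,\quad b^n=m^n-m^0,\quad e=x^0-m^0,\quad p^n=C^{-1}(x^n-m^n),\quad S=I-A=(C+I)^{-1}.
$$
Then $Se=Ap^0$ and $p^n-p^0=C^{-1}(d^n-b^n)$. For the MALA type, $\phi^n=g^n-\kappa p^n$. With independent standard Gaussian vectors $\zeta,\xi^1,\dots,\xi^N$, we have $u=x^0+\phi^0+\zeta$ and, for $n\in[N]$,
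$$
d^n=\begin{cases}A(g^0+\zeta)-S(e-b^n)+A^{1/2}\xi^n&\text{(GRAD)},\\ \phi^0+\zeta+\xi^n&\text{(MALA)}.\end{cases}\tag{1}
$$
We regard each algorithm as a law for the ancestors, the vectors $\zeta_t$, the particles and the indices $l_t$.

Let $\Lambda^n=\log(w^n/w^0)$. For CSMC, $\Lambda^n=\ell^n-\ell^0$.

**Lemma 1.** *For the other four algorithms,*
$$\Lambda^n=\chi^n+\beta^n\cdot\hat\zeta+\tfrac12|\beta^n|_\Sigma^2 .$$
*For the GRAD type, $\beta^n=g^n-g^0+Sb^n$ and*
$$
\chi^n=\ell^n-\ell^0-g^n\cdot d^n-\tfrac12|g^n-g^0|^2+b^n\cdot S(e+g^0)-\tfrac12|b^n|_S^2 .
$$
*For the MALA type, $\beta^n=\phi^n-\phi^0$ and*
$$
\chi^n=\ell^n-\ell^0-\phi^n\cdot d^n-\tfrac12|\beta^n|^2-p^0\cdot(d^n-b^n)-\tfrac12|d^n-b^n|^2_{C^{-1}} .
$$
*In the auxiliary versions, $\hat\zeta=\zeta$ and $\Sigma=0$. In the marginal versions, $\hat\zeta=\Sigma\sum_{n=1}^No^n$, where*
$$
(\Sigma,\ o^n)=\begin{cases}\big((I+NA)^{-1},\ d^n-Ag^0+S(e-b^n)\big)&\text{(GRAD)},\\ \big(I/(N+1),\ d^n-\phi^0\big)&\text{(MALA)}.\end{cases}
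$$

*Proof.* Divide $w^n(u)$ by the product of all $N+1$ proposal densities. For the GRAD type,
$$M'(x^n|\cdot\,;u)=M(x^n|\cdot)\,\mathrm N(u;x^n,I)/\mathrm N(u;m^n,C+I).$$
Up to terms free of $n$, the log-weight is therefore $\phi^n\cdot(u-x^n)-\frac12|\phi^n|^2$ plus $\ell^n-\frac12|u-m^n|_S^2$ (GRAD) or plus $\log Q(x^{(n)}_{t-1:t})$ (MALA). Substituting $u=x^0+\phi^0+\zeta$ gives the auxiliary formulae.

The marginal ratio $w^n/w^0$ is the conditional expectation of $w^n(u)/w^0(u)$ given the particles and ancestors, as in Remarks 1 and 2 of Corenflos and Finke (2024). By (1), $o^n$ equals $A\zeta+A^{1/2}\xi^n$ or $\zeta+\xi^n$, respectively. So the conditional law of $\zeta$ is $\mathrm N(\hat\zeta,\Sigma)$, and the marginal formulae follow. ∎

The next lemma is the extended-target argument of Andrieu et al. (2010).

**Lemma 2.** *If the reference satisfies $x_{1:t}\sim\pi_t$, then for measurable $f\ge0$,*
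$$\mathbb E\sum_nW_t^nf(x_t^n,W_t^n)=\mathbb Ef(x_t,W_t^0).$$

*Proof.* Place the reference at independent uniform positions $k_s$, so that $k_{s-1}=a_{s-1}^{k_s}$. In the marginal versions, integrate out the $u_s$. The joint density of $k_t$ and the forward pass is proportional to
$$
\prod_{s=1}^tw_s^{k_s}\prod_{s=2}^t\prod_{n\ne k_s}W_{s-1}^{a_{s-1}^n}
=W_t^{k_t}\prod_{s=1}^t\Big(\sum_nw_s^n\Big)\prod_{s=2}^t\prod_{n=0}^NW_{s-1}^{a_{s-1}^n}.
$$
Hence $k_t$ has conditional law $W_t$ given the forward pass. ∎

### A.2 Distances

Let $H^2(p,q)=\int(\sqrt{\mathrm dp}-\sqrt{\mathrm dq})^2$. Recall that $\|p-q\|\le H(p,q)$ and $H^2\le\min\{2,\mathrm{KL}\}$.

Suppose that $\mu$ and $\nu$ are generated sequentially, with conditional laws $\mu_j$ and $\nu_j$. Then
$$
\|\mu-\nu\|\le\mathbb E_\mu\sum_j\|\mu_j-\nu_j\|,\qquad H^2(\mu,\nu)\le7\,\mathbb E_\mu\sum_jH^2(\mu_j,\nu_j).\tag{2}
$$
The first inequality follows by maximal coupling. The second is Lemma D.2 of Foster et al. (2024), which builds on Jayram (2009).

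**Lemma 3.** *Let $p$ and $q\propto p\,\mathrm e^\Delta$ be probability measures.*

1. *$\|p-q\|\le p(|\Delta|)+q(|\Delta|)$.*
2. *On $[N]_0$, $H^2(p,q)\le\max_n(\Delta^n)^2$. If $p$ is uniform, then $H^2(p^{\otimes N},q^{\otimes N})\le\mathrm e^4\sum_n(\Delta^n)^2$.*
3. *The forced-move laws $B$ and $B'$ built from weights $W$ and $W'$ satisfy $B\le2W$ and $\|B-B'\|\le8\|W-W'\|$.*

*Proof.* 1. If $p(\mathrm e^\Delta)\ge1$, then $(q-p)_+\le q(1-\mathrm e^{-\Delta})_+\le q|\Delta|$. Otherwise $(p-q)_+\le p|\Delta|$.

2. With $p_s\propto p\,\mathrm e^{s\Delta}$, we have $\mathrm{KL}(q\|p)=\int_0^1s\operatorname{Var}_{p_s}(\Delta)\,\mathrm ds$. This gives the first claim. The second is trivial if $\max_n|\Delta^n|>1$. Otherwise, bound $\mathrm{KL}(q\|p)$ by the chi-squared divergence, which is at most $\mathrm e^2\,\overline{(\mathrm e^\Delta-1)^2}\le\mathrm e^4\,\overline{\Delta^2}$, and multiply by $N$.

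3. The denominators in Step 2 of Algorithm 1 lie in $[\frac12,1]$. Hence $W^i\le B(i)\le2W^i$ for $i\ne0$, and $B(0)\le W^0$. Also $|B(i)-B'(i)|\le2|W^i-W'^i|+4W'^i\|W-W'\|$ for $i\ne0$. Sum over $i\ne0$. ∎

## B Proof of Propositions 1 and 2

We apply the first inequality in (2), with $\mu$ the law of the CSMC or MALA-type algorithm. By Lemma 3, each discrete draw costs at most $c$ times the largest discrepancy between the log-weights used for that draw.

Let $\Xi$ be one plus the sum of the norms of all standard Gaussian vectors used under $\mu$. Write $X=\mathcal O(s)$ if $|X|\le cs\,\mathrm e^{c\Xi}$. This implies $\mathbb E|X|\le cs$.

**Proof of Proposition 1.** We may assume $\lambda\le1$. The prior gives mass at least $1/2$ to a fixed compact set, on which $G_{1:T}$ is bounded below. Since the potentials are bounded, $\pi_T\le cM_{1:T}$. So for $R$ large enough, the set $\{x:\max_t|e_t|\le R\sqrt\lambda\}$ has $\pi_T$-probability at least $1-\varepsilon$. Fix $x$ in this set.

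Under CSMC, induction on $t$ and B1 give $\max_n|x_t^n-z_t|\le c\sqrt\lambda\,\Xi$. Thus $d^n$, $b^n$ and $e$ are $\mathcal O(\sqrt\lambda)$. By B2, $g_t=\mathcal O(1)$ at every pair of particles. The Gaussian relative-entropy formula gives
$$
k^n:=\mathrm{KL}\big(\mathrm N(m^n+A(u-m^n),A)\,\|\,\mathrm N(m^n,C)\big)\le\tfrac14D\lambda^2+\tfrac12\lambda|u-m^n|^2.\tag{3}
$$
Each particle draw therefore costs $\mathcal O(\sqrt\lambda)$.

For Particle-mGRAD, $\Sigma=I+\mathcal O(\lambda)$, $\hat\zeta=\mathcal O(\sqrt\lambda)$ and $\beta^n=g^n-g^0+\mathcal O(\sqrt\lambda)$. The terms $-\frac12|g^n-g^0|^2$ and $\frac12|\beta^n|^2_\Sigma$ in Lemma 1 cancel up to $\mathcal O(\sqrt\lambda)$. Hence $\Lambda^n=\ell^n-\ell^0+\mathcal O(\sqrt\lambda)$. The remaining backward factor $Q_{t+1}$ is the same in both algorithms. This proves Part 1.

For Part 2, the values of $g_t$ at any two pairs of particles differ by $\mathcal O(\lambda^{\alpha/2})$. This follows from the Hölder condition when $\sqrt\lambda\,\Xi$ is below a small constant, and from B2 otherwise. Lemma 1 gives $\Lambda^n=\ell^n-\ell^0+\mathcal O(\lambda^{\alpha/2})$. The extra backward log-factor is $-\frac12|u_{t+1}-\tilde x_{t+1}-g_{t+1}(x_t^i,\tilde x_{t+1})|^2$, which also varies in $i$ by $\mathcal O(\lambda^{\alpha/2})$. ∎

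**Proof of Proposition 2.** Let $\eta=1/\lambda$. We may assume $\eta\le1$. Both $S$ and $C^{-1}$ have operator norm at most $\eta$.

We first find a set of $\pi_T$-probability at least $1-\varepsilon$ on which, for all $t$,
$$
|p_t^0|\le c,\qquad(1-\kappa)|p_t^0|\le c\eta,\qquad|g_t(x_{t-1:t}+v)|\le c\,\mathrm e^{c|v|}\ \text{ for all }v.\tag{4}
$$
In case (a), $\pi_T\propto G_{1:T}\exp(-\frac12\sum_t|e_t|^2_{C_t^{-1}})$. The exponential lies between $\exp(-\frac12\sum_t|e_t|^2)$ and $1$. Hence $\pi_T\le cG_{1:T}$, and a large fixed ball will do.

In case (b), use the coordinates $e_{1:T}$. By B1 this change of variables is bi-Lipschitz, and it has unit Jacobian. The density becomes proportional to $\exp(f(e_{1:T})-\frac12\sum_t|e_t|^2_{C_t^{-1}})$ for a fixed Lipschitz function $f$. With $p=p^0_{1:T}$, integration by parts gives
$$\mathbb E[p\cdot(p-\nabla f)]=\sum_t\operatorname{tr}C_t^{-1}\le TD.$$
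So $\mathbb E|p|^2\le c$, and Markov's inequality gives (4).

Fix $x$ satisfying (4). Under the MALA-type algorithm, $|d^n|+|b^n|\le c\Xi$, all values of $g_t$ at pairs of particles are $\mathcal O(1)$, and $p^n-p^0=\mathcal O(\eta)$. Since $Se=Ap^0=p^0+\mathcal O(\eta)$, both proposals in (1) have mean $g^0-p^0+\zeta+\mathcal O(\eta)$ and covariance $I+\mathcal O(\eta)$. Each particle draw costs $\mathcal O(\eta)$ by Pinsker's inequality.

By Lemma 1, both types satisfy
$$
\chi^n=\ell^n-\ell^0-g^n\cdot d^n-\tfrac12|g^n-g^0|^2+p^0\cdot b^n+\mathcal O(\eta),
$$
as well as $\beta^n=g^n-g^0+\mathcal O(\eta)$ and $o^n=d^n-g^0+p^0+\mathcal O(\eta)$. Their matrices $\Sigma$ differ by $\mathcal O(\eta)$. Hence their log-weights differ by $\mathcal O(\eta)$.

Finally, the auxiliary backward log-factor is $-\frac12|u_{t+1}-\tilde x_{t+1}-\phi_{t+1}(x_t^i,\tilde x_{t+1})|^2$. For a common $\zeta_{t+1}$, the vector inside the norm is $\mathcal O(1)$. Between the two types it changes by
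$$\kappa\big[C_{t+1}^{-1}(\tilde x_{t+1}-m_{t+1}(x_t^i))-p^0_{t+1}\big]=\mathcal O(\eta).$$
Thus every draw costs $\mathcal O(\eta)$. ∎

## C Proof of Proposition 3

All constants in this appendix are universal. Put
$$\sigma=\tau\sqrt\lambda,\qquad\gamma=\sigma\big(\Gamma+(1+L)\sqrt D\big).$$
We must prove the bound $c\sqrt{(N\wedge T)T}\,\gamma$. We may assume that $\sqrt T\gamma$ is below a small constant.

**Step 1: the prior.** Under the prior, $x_t=m_t(x_{t-1})+C_t^{1/2}\xi_t$ with standard Gaussian $\xi_t$. Both $|x_t-z_t|$ and $|m_t(x_{t-1})-z_t|$ are at most $\sqrt\lambda\sum_{s\le t}\rho^{t-s}|\xi_s|$. Their squares therefore have $\psi$-norm at most $c\sigma^2D$. By B1 and Young's convolution inequality, $x_{1:T}$ and $m_t(x_{t-1})$ are $\sigma$-Lipschitz functions of $\xi_{1:T}$.

Let $v_t=\nabla\ell_t(z_t)$. Then $\ell_t(x_t)-\ell_t(z_t)$ differs from $v_t\cdot(x_t-z_t)$ by at most $\frac L2|x_t-z_t|^2$. Multiply $G_t$ by a constant so that $\ell_t(x_t)$ has prior mean zero. Gaussian concentration for the linear terms, together with $L\sigma^2D\le\gamma^2$, gives
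$$
\Big\|\sum_{i<t\le j}\ell_t(x_t)\Big\|_\psi\le c\sqrt{j-i}\,\gamma+c(j-i)\gamma^2\le c\sqrt{j-i}\,\gamma.\tag{5}
$$

Let $\varpi_t$ be the law on $\mathcal X^T$ with density $Z_t^{-1}\exp(\sum_{s\le t}\ell_s)$ with respect to the prior $\varpi_0$. Its first $t$ coordinates have law $\pi_t$. By Jensen's inequality and (5), $1\le Z_t\le2$ and $\|\mathrm d\varpi_t/\mathrm d\varpi_0\|_2\le2$. Lemma 3(1) and Cauchy–Schwarz give
$$
\|\varpi_t-\varpi_{t-1}\|\le c\gamma,\qquad\|\pi_T-\varpi_0\|\le c\sqrt T\gamma.\tag{6}
$$

Every partial sum $\sum_{s\le t}\ell_s$ splits into dyadic blocks, at most one of each length. By (5), the largest absolute partial sum has $L^4(\varpi_0)$-norm at most
$$\sum_{k:\,2^k\le T}(T/2^k)^{1/4}\,c\,2^{k/2}\gamma\le c\sqrt T\gamma.$$
Therefore the set $F=\{\min_t\sum_{s\le t}\ell_s\ge-1\}$ satisfies
$$
\varpi_0(F^{\mathrm c})\le c\sqrt T\gamma,\qquad\mathbb 1_F\,\varpi_0\le2\mathrm e\,\varpi_t\quad\text{for every }t.\tag{7}
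$$
Let $\mathbb E_F$ denote integration over the algorithm, with the reference integrated against $\mathbb 1_F\,\varpi_0$. By (6) and (7), it suffices to bound $\mathbb E_F\,\mathcal I$.

**Step 2: one particle.** Run CSMC or a GRAD-type algorithm with reference drawn from $\varpi_{t-1}$, and consider time $t$. Lemma 2 at time $t-1$ shows that $m^1$ has the same law as $m^0$; for $t=1$ they are equal. Also $e\sim\mathrm N(0,C)$. Moments of $x^0$ and $m^0$ transfer from the prior by Cauchy–Schwarz.

For the GRAD type,
$$x^1-m^1=A(x^0+g^0-m^1)+o^1,\qquad o^1\sim\mathrm N(0,A+A^2).$$
Since $A\preceq\lambda I$, the first term has $L^4$-norm at most $\lambda(\Gamma+c\gamma)\le c\sigma$. For CSMC, $x^1-m^1\sim\mathrm N(0,C)$.

Let $r$ be the sum of the distances of $x^0,x^1,m^0,m^1$ from $z_t$. Use Step 1 and $d^1=b^1+(x^1-m^1)-e$. For every deterministic vector $v$, we obtain
$$
\|r\|_4\le c\sigma\sqrt D,\qquad\|v\cdot b^1\|_2+\|v\cdot d^1\|_2\le c\sigma|v|.\tag{8}
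$$
For the second bound, note that $v\cdot m^1$ and $v\cdot m^0$ both concentrate about the prior mean of $v\cdot m^0$.

For the GRAD type, Lemma 1 and B3 give $|\beta^1|\le(1+L)r$ and
$$
\big|\chi^1-(1-\kappa)v_t\cdot d^1-\kappa(Sv_t)\cdot b^1\big|\le c(1+L)^2r^2 .
$$
By (8), $\|\chi^1\|_2+\|\beta^1\|_4\le c\gamma$.

Given the reference, the past, the ancestors and $x^1$, the vector $\zeta$ has law $\mathrm N((I+A)^{-1}o^1,(I+A)^{-1})$. In the marginal version, $\hat\zeta$ is the conditional mean of $\zeta$ given all particles and ancestors. So in both versions
$$
\mathbb E(\beta^1\cdot\hat\zeta)^2\le\mathbb E(\beta^1\cdot\zeta)^2\le\mathbb E\big[|\beta^1|^2(1+|o^1|^2)\big]\le c\gamma^2 .
$$
Since $\Sigma\preceq I$, it follows that $\|\Lambda^1\|_2\le c\gamma$. For CSMC the same bound follows directly from (8).

Moreover $\mathbb E|u-m^1|^2\le c(\Gamma^2+D)$, so (3) gives $\mathbb Ek^1\le c\gamma^2$. Set $k^n=0$ for CSMC. By exchangeability and (7),
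$$
\mathbb E_F(\Lambda_t^n)^2+\mathbb E_F\,k_t^n\le c\gamma^2,\qquad n\in[N].\tag{9}
$$

**Step 3: the weights.** Let $\mathcal U$ be uniform on $[N]_0$. Then
$$\|W_t-\mathcal U\|=\sum_nW_t^n\Big(1-\frac1{(N+1)W_t^n}\Big)_+,\qquad \frac1{(N+1)W_t^0}=\overline{\mathrm e^{\Lambda_t}}\ge1-\overline{|\Lambda_t|}.$$
With the reference drawn from $\varpi_t$, Lemma 2 bounds $\mathbb E\|W_t-\mathcal U\|$ by $\mathbb E\min\{1,\overline{|\Lambda_t|}\}$. Changing the reference law to $\varpi_{t-1}$ costs at most $c\gamma$ by (6). Step 2 and (7) now give
$$
\mathbb E_F\|W_t-\mathcal U\|\le c\gamma.\tag{10}
$$

**Step 4: comparison with equal weights.** Modify the algorithm by drawing $l_T$ uniformly from $[N]$. This is the forced move for equal weights. By Lemma 3(3) and (10), the kernel changes by at most $c\gamma$ under $\mathbb E_F$.

Given the reference, let $\mu$ be the law of the modified algorithm. Let $\mu_0$ be the law of CSMC with constant potentials. It suffices to compare their outputs, since $\mu_0$ does not depend on which of the three algorithms we started from.

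Under B3, the backward weights of all three algorithms are proportional to $W_t^iM_{t+1}(\tilde x_{t+1}|x_t^i)$. Inequality (2), Lemma 3(2) and (9) give
$$
\mathbb E_FH^2(\mu,\mu_0)\le c\sum_{t=1}^T\sum_{n=1}^N\mathbb E_F\big[(\Lambda_t^n)^2+k_t^n\big]\le cNT\gamma^2.\tag{11}
$$
This proves the result when $N\le T$.

**Step 5: removing $N$.** Fix the reference. Run the forward pass to time $t$, choose $l_t$ uniformly from $[N]$, and sample backwards. Let $\Pi_t$ be the sub-probability law of the resulting path on the event that none of $l_1,\dots,l_t$ is zero.

Condition on $\zeta_t$ and on the forward pass up to time $t-1$. The selected state $y=x_t^{l_t}$ has law $\sum_iW_{t-1}^iM_t'(y|x_{t-1}^i;u_t)$. Replacing $M_t'$ by $M_t$ costs at most $\mathbb E\sqrt{k_t^1}$ in total variation.

After this replacement, the mixture density cancels the normalising constant of the backward draw. So $(l_{t-1},y)$ has law $W_{t-1}^iM_t(y|x_{t-1}^i)$. Replacing $W_{t-1}$ by $\mathcal U$ in this law costs $\mathbb E\|W_{t-1}-\mathcal U\|$. The remaining backward draws do not involve $y$. Therefore
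$$
\Big\|\Pi_t-\frac N{N+1}\,\Pi_{t-1}\otimes M_t\Big\|\le\mathbb E\sqrt{k_t^1}+\mathbb E\|W_{t-1}-\mathcal U\|.
$$
Also $\|\Pi_1-M_1\|\le\mathbb E\sqrt{k_1^1}$. Put $\Pi^0=(\frac N{N+1})^{T-1}M_{1:T}$. Summing over $t$ and using (9) and (10) gives
$$\mathbb E_F\|\Pi_T-\Pi^0\|\le cT\gamma.$$

For $\mu_0$ the same recursion has no error, so the corresponding measure is exactly $\Pi^0$. In particular, the event $E=\{l_t=0\text{ for some }t\}$ has $\mu_0(E)\le T/N$ for every reference. Since $(p-q)_+\le2\sqrt p\,|\sqrt p-\sqrt q|$, the two output laws differ by at most
$$
\|\Pi_T-\Pi^0\|+\int_E(\mathrm d\mu_0-\mathrm d\mu)_+\le\|\Pi_T-\Pi^0\|+2\sqrt{T/N}\,H(\mu,\mu_0).
$$
By (11), the $\mathbb E_F$-integral of the right side is at most $cT\gamma$. This covers $N>T$. ∎

## D Proof of Proposition 4

Fix $x$ and one of the four GRAD- or MALA-type algorithms. Put
$$\eta=1/\lambda,\qquad K_t=D+|\nabla\ell_t(x_t)|^2+|e_t|^2.$$
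In our units, $L\le10^{-3}$ and the claimed bound is $c\eta(\sum_tK_t^2)^{1/2}$. We may assume that $\rho\ge1$ and that $\eta$ is below a small constant depending on $\rho$.

**Step 1: the flat-prior sampler.** Set $C^{-1}=S=0$ and $A=I$ in (1) and Lemma 1. The GRAD and MALA types then coincide and do not involve the ancestors. Mark the resulting quantities by $\circ$.

This sampler acts independently at each time $t$:

- put $y_t^0=0$ and $y_t^n=g_t^0+\zeta_t+\xi_t^n$ for $n\in[N]$;
- compute $\Lambda_t^\circ$ and $W_t^\circ$ from Lemma 1, with $y$ in place of $d$;
- draw $l_t\sim B_t^\circ$, where $B_t^\circ=W_t^\circ$ for $t<T$ and $B_T^\circ$ is the forced-move law built from $W_T^\circ$;
- return $x_t+y_t^{l_t}$.

Call its kernel $P^\circ$. By the triangle inequality, it suffices to bound the distance from our algorithm to $P^\circ$.

**Step 2: a particle system with output $P^\circ$.** Draw all variables of the flat-prior sampler. Then, for $t=1,\dots,T$:

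- if $t>1$, draw all $N$ ancestors independently from $W_{t-1}$;
- set $d_t^0=0$ and $d_t^{l_t}=y_t^{l_t}$, and compute the other $d_t^n$ from $\zeta_t$ and $\xi_t^n$ by (1);
- compute the true weights $W_t$ by the formulae of Lemma 1.

Let $\nu$ be the resulting law of the blocks $(a_{t-1},\zeta_t,d_t,l_t)$, and let $\mu$ be their law under the true algorithm. The output under $\nu$ has law $P^\circ(\cdot|x)$. All expectations below are under $\nu$.

The maps $\xi^n\mapsto d^n$ in (1) are invertible, so $y_t$ is a function of the blocks up to time $t$. The densities of the ancestors, of the $\zeta_t$ and of the unselected particles are common to $\mu$ and $\nu$. Hence, where $\nu$ has positive density,
$$
\frac{\mathrm d\mu}{\mathrm d\nu}=\prod_{t=1}^TR_t,\qquad R_t=\frac{q_t(y_t^{l_t})}{q_t^\circ(y_t^{l_t})}\,\frac{B_t(l_t)}{B_t^\circ(l_t)} .
$$
Here $B_t$ is the true selection law at time $t$, $q_t$ is the true proposal density of $d_t^{l_t}$, and $q_t^\circ=\mathrm N(g_t^0+\zeta_t,I)$. The first ratio is omitted if $l_t=0$.

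For $t<T$, the law $B_t$ depends on later blocks only through $(\zeta_{t+1},y_{t+1}^{l_{t+1}})$. Under $\nu$, this pair is independent of the blocks up to time $t$. Given the pair and the blocks before time $t$, the factor $R_t$ is a ratio of two positive probability densities for block $t$, and its denominator is the conditional density under $\nu$. Thus $\mathbb ER_t=1$.

Likewise $\mathbb E\prod_{t<T}R_t=1$. Indeed, given $(\zeta_T,y_T^{l_T})$, this product is the likelihood ratio of a true forward pass to time $T-1$ followed by backward sampling.

Use $(1-ab)_+\le(1-a)_++(1-b)_+$ and Pinsker's inequality to obtain
$$
\|\mu-\nu\|=\mathbb E\Big(1-\prod_tR_t\Big)_+\le\Big[\sum_{t<T}\mathbb E(R_t-1-\log R_t)\Big]^{1/2}+\mathbb E(1-R_T)_+ .\tag{12}
$$

**Step 3: pathwise estimates.** For a vector $v$ indexed by $[N]_0$, let $\langle v\rangle=\log\overline{\mathrm e^v}$. Jensen's inequality gives $\bar v\le\langle v\rangle$, and $\langle sv\rangle\le s\langle v\rangle$ for $s\in[0,1]$. At each time define
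$$
V^n=\frac{|y^n|^2}8+\frac{|b^n|^2}{512\rho^2},\qquad Y=K+|\zeta|^2+\overline{|y|^2},\qquad r^n=(V^n+\bar V+Y)^{1/2}.
$$

The following bounds hold whatever the value of $l_t$. The vectors $y^n$, $b^n$, $e$, $\zeta$, $\xi^n=y^n-g^0-\zeta$ and $\nabla\ell(x^0+y^n)$ have norm at most $cr^n$. By (1), $|d^n-y^n|\le c\eta r^n$. It follows that $p^0$, $p^n$, $\beta^n-\beta^{\circ n}$ and $o^n-o^{\circ n}$ have norm at most $c\eta r^n$.

The operator norms of $\Sigma$ and $\Sigma-\Sigma^\circ$ are at most $2/(N+1)$ and $2\eta/(N+1)$. So $|\hat\zeta^\circ|\le c\sqrt Y$ and $|\hat\zeta-\hat\zeta^\circ|\le c\eta(\bar V+Y)^{1/2}$. Substituting into Lemma 1 gives
$$
|\Lambda^n-\Lambda^{\circ n}|\le c\eta(r^n)^2,\qquad|\Lambda^{\circ n}|\le2L|y^n|^2+c\sqrt Y|y^n|\le\tfrac1{32}V^n+cY.\tag{13}
$$
The last inequality uses $2L\le1/500<1/256$.

Call a vector $v$ *moderate* if $|v^n|\le\frac1{16}(V^n+\bar V)+cY$ for all $n$. For small $\eta$, the vectors $\Lambda$, $\Lambda^\circ$, $V/16$ and $|d|^2/512$ are moderate. If $v$ is moderate, then
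$$
\log\sum_nW^n\mathrm e^{v^n}=\langle\Lambda+v\rangle-\langle\Lambda\rangle\le\tfrac18\langle V\rangle+\tfrac14\bar V+cY\le\tfrac12\langle V\rangle+cY.\tag{14}
$$
The same bound holds with $W^\circ$ in place of $W$.

**Step 4: moments.** Markov's inequality gives the following fact: if $X,X'\ge0$ and $\mathbb E\,\mathrm e^{X-X'}\le2$, then $\|X\|_\psi\le\|X'\|_\psi+c$.

For $n\ge1$, the vector $y_t^n\sim\mathrm N(g_t^0,2I)$ is independent of the earlier blocks and of the ancestors. Hence $\mathbb E\,\mathrm e^{|y_t^n|^2/8}\le\mathrm e^{K_t}$ and $\|Y_t\|_\psi\le cK_t$. Since $|b_t^n|\le\rho|d_{t-1}^{a_{t-1}^n}|$, inequality (14) gives
$$
\mathbb E\big[\mathrm e^{\langle V_t\rangle}\,\big|\,\text{blocks before }t\big]\le\mathrm e^{K_t}\sum_iW_{t-1}^i\mathrm e^{|d_{t-1}^i|^2/512}\le\exp\big(K_t+\tfrac12\langle V_{t-1}\rangle+cY_{t-1}\big).
$$
Therefore
$$\|\langle V_t\rangle\|_\psi\le\tfrac12\|\langle V_{t-1}\rangle\|_\psi+c(K_{t-1}+K_t),$$
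where the terms with index $0$ are absent.

Given $(\zeta_t,y_t,b_t)$, the index $l_t$ has law $B_t^\circ\le2W_t^\circ$. Applying (14) to $V/16$ gives $\|V_t^{l_t}\|_\psi\le c\|\langle V_t\rangle\|_\psi+cK_t$. Put $U_t=V_t^{l_t}+\langle V_t\rangle+Y_t$. Taking Euclidean norms over $t$ in these bounds yields
$$
\sum_t\|U_t\|_\psi^2\le c\sum_tK_t^2.\tag{15}
$$

**Step 5: the likelihood ratios.** Suppose that $W'\propto W^\circ\mathrm e^\Delta$, where $|\Delta^n|\le c\eta((r^n)^2+X)$ for some $X\ge0$. By Jensen's inequality and (14), for small $\eta$,
$$\log\sum_nW^{\circ n}\mathrm e^{c\eta V^n}\le16c\eta\log\sum_nW^{\circ n}\mathrm e^{V^n/16}\le c'\eta(\langle V\rangle+Y).$$
Since $|\log\sum_nW^{\circ n}\mathrm e^{\Delta^n}|\le\log\sum_nW^{\circ n}\mathrm e^{|\Delta^n|}$, we obtain
$$
|\log(W'^n/W^{\circ n})|\le c\eta\,(V^n+\langle V\rangle+Y+X).\tag{16}
$$

For $l=l_t\neq0$, the means of $q_t$ and $q_t^\circ$ differ by at most $c\eta r^l$, and their covariances differ by at most $\eta$ in operator norm. Since $D\le K_t$, the logarithm of the first ratio in $R_t$ is at most $c\eta U_t$ in absolute value.

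*The case $t<T$.* Let $\tilde y=y_{t+1}^{l_{t+1}}$ and $s^i=m_{t+1}(x_t^i)-m_{t+1}(x_t)$, so that $|s^i|\le\rho|d_t^i|$. Relative to $i=0$, the backward log-weight is
$$
\Lambda_t^i+s^i\cdot C_{t+1}^{-1}(e_{t+1}+\tilde y)-\tfrac12|s^i|^2_{C_{t+1}^{-1}} .
$$
For Particle-aMALA there is the further term $\kappa\,\omega\cdot C_{t+1}^{-1}s^i-\frac\kappa2|C_{t+1}^{-1}s^i|^2$. Here $\omega=u_{t+1}-\tilde x_{t+1}-\phi_{t+1}(x_t,\tilde x_{t+1})$ satisfies $|\omega|\le|\zeta_{t+1}|+c|\tilde y|$.

By (13), inequality (16) applies to $W'=B_t$ with $X=U_{t+1}$. Thus
$$|\log R_t|\le c\eta(U_t+U_{t+1}).$$
If $\|\log R_t\|_\psi>1$ for some $t<T$, then (15) shows that the claimed bound is trivial. Otherwise, the exponential series gives $\mathbb E(R_t-1-\log R_t)\le2\|\log R_t\|_\psi^2$. By (15), the first term in (12) is at most $c\eta(\sum_tK_t^2)^{1/2}$.

*The case $t=T$.* Apply (16) to $W'=W_T$ with $X=0$. If $l_T\ne0$, use it at $n=0$ and $n=l_T$. The forced-move denominators lie in $[\frac12,1]$, so $|\log R_T|\le c\eta U_T$.

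The event $l_T=0$ contributes $\mathbb E(B_T^\circ(0)-B_T(0))_+$ to $\mathbb E(1-R_T)_+$, where $B_T$ is computed from the particles constructed for $l_T=0$. By Lemma 3(3), (16) and (14), this is at most
$$
8\,\mathbb E\sum_nW_T^{\circ n}\,|\log(W_T^n/W_T^{\circ n})|\le c\eta\,\mathbb E[\langle V_T\rangle+Y_T].
$$
Together with (12) and (15), this proves the first assertion.

**Step 6: arbitrary step sizes.** The smallness of $L$ was needed only to obtain (14). Add $\log(N+1)$ to $K_t$, and let the constants depend on $L$. Since $\max_nV^n\le\langle V\rangle+\log(N+1)$, every moderate $v$ satisfies $\max_nv^n\le\frac12\langle V\rangle+cY$. The outer inequality in (14) then holds for all probability vectors, and the rest of the proof is unchanged. ∎

## E Proof of Propositions 5 and 6

**Proof of Proposition 5.** Since $m_t\equiv0$ and B3 holds, the target and all the kernels are products over time. For $t<T$, the index $l_t$ is drawn from $W_t$.

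Theorem 1 of Kontorovich (2024) states that
$$
\Big\|\bigotimes_tp_t-\bigotimes_tq_t\Big\|\ge0.17\min\Big\{1,\Big(\sum_t\|p_t-q_t\|^2\Big)^{1/2}\Big\}.
$$
It is stated for finite spaces, and extends to general ones by passing to indicators of events.

Suppose that a set $E\subset\mathcal X$ has one-time posterior mass $\theta\ge c_N$, and that the one-time kernels for $t<T$ differ by at least $c_Ns$ on $E$. With probability at least $\theta/2$, at least $\theta(T-1)/2$ of the states $x_1,\dots,x_{T-1}$ lie in $E$. It therefore suffices to find such a set with $s=\sqrt{\lambda D}$ in Part 1 and $s=1/\lambda$ in Part 2.

*Part 1.* Take $\ell_t(x)=\sum_{j=1}^Df(x_j)$, where $f(v)=v-\frac12(|v|-1)_+^2$. Let $s=\sqrt{\lambda D}$ be small, and put
$$E=\Big\{x:|x|\le4s,\ \sum_jx_j\ge s\Big\}.$$
The prior mass of $E$ is at least $0.15-1/16$. We have $G_t\ge\mathrm e^s$ on $E$. Since $f(v)\le v$, the prior mean of $G_t$ is at most $\mathrm e^{s^2/2}$. So the posterior mass of $E$ is bounded below.

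Fix $x_t\in E$. By Jensen's inequality, CSMC retains $x_t$ with probability at least
$$\big(1+N\mathrm e^{s^2/2-s}\big)^{-1}\ge\frac1{N+1}+c_Ns.$$
Under the GRAD type, $\mathbb E|x_t^n|^2\le6s^2$ for $n\in[N]$. If all particles lie in the unit ball, where $\ell_t$ is linear, Lemma 1 gives equal weights. So $x_t$ is retained with probability at most $1/(N+1)+6Ns^2$. For small $s$, the difference is at least a constant multiple of $s$.

*Part 2.* Take $\ell_t(x)=-Lx^2/2$ and let $\eta=1/\lambda$. For each type, define
$$\Phi(\eta,L,x_t)=\mathbb E\sum_nW^n\cos d^n.$$
The $d^n$ and $\Lambda^n$ are polynomials in Gaussian variables, with coefficients smooth in $(\eta,L,x_t)$. Hence $\Phi$ is continuously differentiable near the origin. The two types agree when $\eta=0$. We compute $\partial_\eta\Phi$ at the origin.

For the GRAD type with $L=x_t=0$, the weights are equal and $d^n\sim\mathrm N(0,A+A^2)$, where $A=1/(1+\eta)$. Therefore
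$$\partial_\eta\Phi=\frac{3N}{2\mathrm e(N+1)}>\frac14 .$$

For the MALA type, put $\xi^0=-\zeta$, so that $d^n=\xi^n-\xi^0$. Lemma 1 gives $\partial_\eta\Lambda^n=v^n-v^0$. Here $v^n=\frac12(\xi^n)^2$ in the auxiliary version and $v^n=\frac12(\xi^n-\bar\xi)^2$ in the marginal version. In both cases the $v^j$ have equal means.

For $n\ge1$, Gaussian integration by parts shows that $\operatorname{Cov}(v^j,\cos d^n)$ equals $-1/(2\mathrm e)$ if $j\in\{0,n\}$ and zero otherwise. Hence
$$
\partial_\eta\Phi=\frac1{N+1}\sum_n\mathbb E[(v^n-\bar v)\cos d^n]=-\frac{N(N-1)}{2\mathrm e(N+1)^2}\le0 .
$$

By continuity, there are $L\in(0,10^{-3}]$ and an interval $E$ about zero such that the two values of $\Phi$ differ by at least $\eta/4$ for all $x_t\in E$ and all small $\eta$. The one-time kernels then differ by at least $\eta/8$. The posterior $\mathrm N(0,1/(L+\eta))$ gives $E$ mass bounded below. ∎

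**Proof of Proposition 6.** For $N=T=1$, the rejection probability is $\mathbb E(1-\mathrm e^{\Lambda^1})_+$. Let $x=\sqrt\lambda\,v$ with $|v|\le1$. The posterior mass of these points tends to $\mathbb P(|\xi^1|\le1)>1/2$. Since $\ell_1$ is Lipschitz, CSMC rejects with probability $\mathrm O(\lambda^{1/2})$.

For Particle-aGRAD, consider any sequence $(\lambda,v)\to(0,v_*)$. By (1), $x^1/\sqrt\lambda\to\xi^1$. Lemma 1 then gives
$$
\lambda^{-\alpha/2}\Lambda^1\to(|\xi^1|^\alpha-|v_*|^\alpha)\,\zeta\quad\text{almost surely}.
$$
The expected negative part of this limit is positive and continuous in $v_*\in[-1,1]$. By Fatou's lemma and compactness, the rejection probability is at least $c\lambda^{\alpha/2}$ for all $|v|\le1$ and all small $\lambda$. Since $\alpha<1$, this dominates the rejection probability of CSMC. ∎
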